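\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Per}{\mathrm{Per}}

\begin{document}

\title{The optimal Type II error of universal-code tests against all stationary ergodic alternatives.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko, Astola and Gammerman proved that a universal code yields an identity test whose Type II error tends to zero for every stationary ergodic alternative. We determine the best possible rate of this convergence. One code, independent of the null hypothesis, attains it for every finite-memory null of positive entropy $h$. With $n$ letters its test errs, up to an explicit factor, no more often than the best test that knows the alternative and reads about $(\log n)/h$ letters. No test has a better guarantee. We find the exact minimax constant, and we obtain the first-order rates for weak Bernoulli nulls and for testing of serial independence.
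\end{abstract}

\section{Introduction.}

A word that can be described in far fewer bits than a probabilistic model prescribes is evidence against the model. This principle underlies the algorithmic theory of randomness \cite{LV}. Ryabko, Astola and Gammerman \cite{RAG} turned it into statistical tests of the classical kind, in which the description is supplied by a code or by Kolmogorov complexity.

They treated two problems for a source over a finite alphabet. In identity testing the null hypothesis is a given source $\pi$. In testing of serial independence it is the class of all sources of memory at most $k$. Any other stationary ergodic source $\tau$ is an alternative. Their Theorems 1 and 2 state that the tests have the prescribed level, and that the Type II error tends to zero if the code is universal and, in the first problem, $\pi$ has finite memory.

Later a consistent identity test was constructed for every ergodic null \cite{RR}, and the $p$-values of compression tests for random bits were shown to decay at the optimal exponential rate \cite{Ry22}. These results give no rate for the Type II error. As noted in \cite{RR}, no rate can be common to all alternatives. The bounds on sample size that we know of, such as \cite{DDG,CB,WK,Se}, assume an independent or Markov alternative.

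We compare the test with an informed tester. Let $\beta_m(\tau)$ be the least Type II error of a level $\alpha$ test that reads $m$ letters and is designed for $\tau$. We construct one universal code such that, for every finite-memory null of entropy $h>0$, the identity test of \cite{RAG} on $n$ letters satisfies
\begin{equation}\label{first}
\text{Type II error}\ \le\ \frac{1+o(1)}{1-\alpha}\,\beta_m(\tau),
\qquad m=\Big\lfloor(1-\varepsilon)\frac{\log n}{h}\Big\rfloor .
\end{equation}
This holds uniformly over \emph{all} stationary $\tau$. No test achieves it with $1+\varepsilon$ in place of $1-\varepsilon$. We also solve the minimax problem in the critical range between these two cases, and the same code is optimal there. The minimax error has a Gaussian form for nulls with positive information variance and a Poisson form for random bits.

The scale $n\approx2^{hm}$ is known from the estimation of block distributions by Ornstein and Weiss \cite{OW} and by Marton and Shields \cite{MS}, and from the classification problem of Wyner and Ziv \cite{WZ}. These are the closest earlier results. If the code may depend on $\pi$, then (\ref{first}) follows quickly from \cite{MS}; see Theorem 4\,i). Our contribution is optimality with a code that does not know $\pi$, the exact constant, and the converses for all tests. The code is enumerative in the sense of \cite{Co}. It uses an idea from large-alphabet compression and testing \cite{OSZ,ADJ}: a sample has few possible profiles of multiplicities.

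Section 2 gives definitions and describes the code. Sections 3 and 4 treat identity testing and serial independence. Section 5 specializes the result to random number generators. The proofs are collected in the Appendix.

\section{Definitions and Preliminaries.}

Let $A$ be an alphabet of $a\ge2$ letters, two of which are called $0$ and $1$. Logarithms are binary. We write $M_\infty(A)$ for the stationary ergodic sources over $A$, and $M_k(A)$ for those of memory at most $k$. The law of $m$ consecutive letters of a stationary source $\tau$ is $\tau_m$. The mean of a function $f$ under a law $q$ is $q(f)$, and $\|q-q'\|=\sup_{0\le f\le1}|q(f)-q'(f)|$.

A word $x\in A^n$ has $N=n-m+1$ \emph{windows} $x_{t-m+1}\dots x_t$ of length $m$. Their empirical distribution is denoted by $\hat x_m$. For every stationary $\tau$ and every $f$ on $A^m$,
\begin{equation}\label{mean}
E_\tau\,\hat x_m(f)=\tau(f).
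\end{equation}
The empirical conditional entropy $h^*_j(x)$ is the entropy of the last letter given the first $j$ letters under $\hat x_{j+1}$. The stationary ergodic source $\Per(y)$ repeats the word $y$ forever, starting at a uniformly chosen position.

We identify a test on $n$ letters with its probability of acceptance $T:A^n\to[0,1]$. It has level $\alpha$ for $\pi$ if $\pi(T)\ge1-\alpha$, and its Type II error is $\tau(T)$. The number $\alpha\in(0,1)$ is fixed throughout.

A code $\psi$ is a uniquely decodable binary encoding of $A^n$ for each $n$. Its lengths satisfy the Kraft inequality $\sum_{x\in A^n}2^{-|\psi(x)|}\le1$. Conversely, any lengths that satisfy this inequality belong to some code. A code is universal if
$$n^{-1}\big(|\psi(x_1\dots x_n)|+\log\tau(x_1\dots x_n)\big)\to0$$
almost surely for each $\tau\in M_\infty(A)$. The prefix Kolmogorov complexity is denoted by $K(x)$.

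We now describe our code. The \emph{$k$-type} of a word consists of its first $k$ letters and the number of occurrences in it of each word of length $k+1$. The probability of a word under a source in $M_k(A)$ depends only on its $k$-type. For $0\le k<m\le n$, the \emph{$(k,m)$-profile} of $x\in A^n$ consists of
\begin{itemize}
\item the $k$-type of $x$, and
\item for each $k$-type $\theta$ and each $j\ge1$, the number of distinct words of length $m$ and type $\theta$ that occur exactly $j$ times in $x$.
\end{itemize}
The \emph{profile code} $\varphi$ writes $k$ and $m$, then the index of the profile of $x$ among all $(k,m)$-profiles of words in $A^n$, and then the index of $x$ among the words with this profile. An index in a set of $R$ elements takes $\lceil\log R\rceil$ bits. The pair $(k,m)$ is chosen to make the codeword shortest. This is a computable prefix code on each $A^n$, and it has no parameters.

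\textbf{Claim 1.} {\it The code $\varphi$ is universal. For a constant $C_0$, all $x\in A^n$ and all $0\le j<n$,}
\begin{equation}\label{red}
|\varphi(x)|\le(n-j)h^*_j(x)+C_0\,a^{j+1}\log(n+1).
\end{equation}

\section{Identity Testing.}

The test $\Gamma^{(n)}_{\pi,\alpha,\psi}$ of \cite{RAG} accepts the null $\pi$ exactly when
$$-\log\pi(x)-|\psi(x)|\le\log(1/\alpha).$$
It has level $\alpha$ for every code $\psi$ and every $\pi$ \cite[Theorem 1]{RAG}, so only its Type II error is at issue. For a law $q$ on $A^m$ put
$$B_m(q)=\min\{q(f):\ f:A^m\to[0,1],\ \pi(f)\ge1-\alpha\},$$
and define
$$\beta_m(\tau)=B_m(\tau_m),\qquad G_{n,m}=E_\pi B_m(\hat x_m)\quad(x\in A^n).$$
Thus $\beta_m(\tau)$ is the error of the Neyman--Pearson test. By the ergodic theorem it tends to zero for distinct $\tau,\pi\in M_\infty(A)$. The number $G_{n,m}\in[0,1-\alpha]$ does not involve the alternative. It measures how well the windows of a null sample imitate $\pi_m$.

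In Theorems 1--3 the null $\pi\in M_k(A)$ has entropy rate $h>0$. Since $M_0(A)\subset M_1(A)$, we take $k\ge1$.

\textbf{Theorem 1.} {\it
i) There is $n_0=n_0(\pi,\alpha)$ with the following property. If $n\ge n_0$, $k<m\le\log^2n$ and $G_{n,m}>n^{-1/5}$, then for every stationary source $\tau$
$$\tau\big(\Gamma^{(n)}_{\pi,\alpha,\varphi}\big)\le\frac{\beta_m(\tau)}{G_{n,m}-n^{-1/5}} .$$

ii) Let $m=m(n)\to\infty$ and $m\le\log^2n$. There are $\delta_n\to0$ such that, for every level $\alpha$ test $T$ on $n$ letters and every $b\in(0,1-\alpha)$, some $\tau\in M_\infty(A)$ satisfies
$$\beta_m(\tau)\le b\quad\text{and}\quad
\tau(T)\ge(1-\alpha-\delta_n)\min\Big\{1,\frac{b}{G_{n,m}+\delta_n}\Big\}.$$}

\textbf{Remark 1.} The factor $1-\alpha$ between the two parts is removed by a coin toss. The proof of i) also applies to $\Gamma^{(n)}_{\pi,1/n,\varphi}$, with the same $\beta_m$ and $G_{n,m}$. Use that test, and in addition reject with probability $\alpha-1/n$ regardless of the sample. It follows that, when $G_{n,m}$ stays away from zero, the minimax Type II error over the ergodic sources with $\beta_m(\tau)\le b$ is
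$$(1+o(1))(1-\alpha)\min\{1,b/G_{n,m}\},$$
uniformly in $b$.

\textbf{Remark 2.} The proof of i) tolerates an increase of $O(\log n)$ in the code length. Since $K(x)\le|\varphi(x)|+O(\log n)$, part i) also holds for the test based on Kolmogorov complexity.

Next we compute $G_{n,m}$. By the central limit theorem for finite Markov chains, $(-\log\pi(x_1\dots x_m)-hm)/\sqrt m$ is asymptotically normal under $\pi$, with some variance $\sigma^2\ge0$. Let $\Phi$ be the standard normal distribution function. Let $Q_c$ be the quantile function of the Poisson law with mean $c$.

\textbf{Theorem 2.} {\it Let $m=m(n)\to\infty$ and $m\le\log^2n$.

i) If $\limsup hm/\log n<1$, then $G_{n,m}\to1-\alpha$. If $\liminf hm/\log n>1$, then $G_{n,m}\to0$.

ii) If $\sigma>0$ and $(\log n-hm)/(\sigma\sqrt m)\to z$, then $G_{n,m}\to\max\{\Phi(z)-\alpha,0\}$.

iii) If $\pi$ has independent equiprobable letters and $n/a^m\to c\in(0,\infty)$, then
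$$G_{n,m}\to\frac1c\int_0^{1-\alpha}Q_c(u)\,du .$$}

Theorems 1\,i) and 2\,i) give (\ref{first}).

We do not know a fast algorithm for the profile code. Codes built on context trees are almost as good. Let $S$ be a finite set of words that contains the empty word and is closed under taking suffixes. The \emph{context} of position $t$ is the longest suffix of $x_1\dots x_{t-1}$ in $S$. A \emph{tree source} on $S$ draws each letter from a law that depends only on its context. Call $\psi$ a \emph{tree code} if, for some constant $C_1$,
$$|\psi(x)|\le-\log\mu(x)+C_1|S|\log(n+1)$$
for all $n$, all $x\in A^n$, all $S$ and all tree sources $\mu$ on $S$.

One example sends $S$, then the letter counts in each context, and then $x$ in the code of the maximum likelihood source. The best $S$ can be found in polynomial time by dynamic programming. Codes with bounds of this kind go back to \cite{Ry84,WST}.

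\textbf{Theorem 3.} {\it Let $\psi$ be a tree code and put
$$F_{n,m}=\pi\{w\in A^m:\ \pi(w)\ge(\log n)^{10}/n\}.$$
For $n\ge n_0(\pi,\alpha,C_1)$, $k<m\le\log^2n$ and every stationary $\tau$,
$$\tau\big(\Gamma^{(n)}_{\pi,\alpha,\psi}\big)\le\frac{\beta_m(\tau)}{F_{n,m}-\alpha-1/\log n},$$
provided that the denominator is positive. In particular, every tree code satisfies (\ref{first}), and it attains the constant $\Phi(z)-\alpha$ of Theorem 2\,ii) when this constant is positive.}

The last theorem of this section concerns nulls of arbitrary memory. Call a sequence $m(n)\to\infty$ \emph{admissible} for $\pi$ if $\|\hat x_m-\pi_m\|\to0$ in $\pi$-probability. By the ergodic theorem, every $\pi\in M_\infty(A)$ has such a sequence. Marton and Shields \cite{MS} proved that $\lfloor\log n/(h+\varepsilon)\rfloor$ is admissible for each $\varepsilon>0$ if $\pi$ is weak Bernoulli, that is, absolutely regular.

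\textbf{Theorem 4.} {\it
i) Let $m(n)$ be admissible for $\pi\in M_\infty(A)$. There is a universal code $\psi$, depending on $\pi$ and on this sequence, such that uniformly over stationary $\tau$
$$\tau\big(\Gamma^{(n)}_{\pi,\alpha,\psi}\big)\le\frac{1+o(1)}{1-\alpha}\,\beta_{m(n)}(\tau).$$

ii) The dependence on $\pi$ is necessary. For every code $\psi$, and also for Kolmogorov complexity, there are a weak Bernoulli source $\pi$ and a source $\tau\in M_0(A)$, $\tau\ne\pi$, such that $\tau(\Gamma^{(n)}_{\pi,\alpha,\psi})\to1$ along $n=2^i$.

iii) Let $\pi\in M_\infty(A)$ have entropy rate $h>0$, and let $T_n$ be any level $\alpha$ tests. Let $b(m)>0$ decrease to zero, let $\varepsilon>0$, and put $m(n)=\lceil(1+\varepsilon)\log n/h\rceil$. There is a single $\tau\in M_\infty(A)$ with $\beta_m(\tau)\le b(m)$ for all large $m$ such that, along a subsequence of $n$,
$$\tau(T_n)\ge c\,b(m(n))\quad\text{and}\quad\beta_{m(n)}(\tau)=o\big(\tau(T_n)\big).$$
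Here $c>0$ depends only on $\pi$ and $\alpha$.}

For example, let the null have finite memory and let $\beta_m(\tau)\le2^{-\lambda m}$ for large $m$. By (\ref{first}) the Type II error is at most $n^{-\lambda/h+o(1)}$. By iii), no sequence of tests guarantees a larger exponent, even if the alternative is kept fixed as $n$ grows.

\section{Testing of Serial Independence.}

Now the null hypothesis is the whole class $M_k(A)$, $k\ge0$. The test $\Upsilon^n_{\alpha,\psi,k}$ of \cite{RAG} accepts it exactly when
$$(n-k)h^*_k(x)-|\psi(x)|\le\log(1/\alpha).$$
It has level $\alpha$ for every source in $M_k(A)$ \cite[Theorem 2]{RAG}. Let $\beta^k_m(\tau)$ be the least value of $\tau(f)$ over tests $f$ on $m$ letters that have level $\alpha$ for all these sources.

\textbf{Theorem 5.} {\it
i) Let $\psi$ be any code that satisfies (\ref{red}), and let $k<m\le n$. For every stationary $\tau$,
$$\tau\big(\Upsilon^n_{\alpha,\psi,k}\big)\le\frac{\beta^k_m(\tau)}{1-\alpha-\delta},\qquad
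\delta=C\sqrt{\frac{m\,\big(a^m\log(n+1)+\log(1/\alpha)\big)}{n}},$$
provided that $\delta<1-\alpha$. The constant $C$ depends only on $C_0$.

ii) There is $C'=C'(a,k)$ such that the following holds for large $n$ and all $m\ge(\log n+C'\log\log n)/\log a$. For every test $T$ on $n$ letters that has level $\alpha$ for $M_k(A)$, some $\tau\in M_\infty(A)$ satisfies
$$\beta^k_m(\tau)\le1/\log n\quad\text{and}\quad\tau(T)\ge1-\alpha-1/\log n .$$}

\textbf{Comment.} In this problem $n$ letters are therefore worth $\log_an+O(\log\log n)$ letters of the informed tester. Part i) also holds for Kolmogorov complexity. We have not determined the correction term or the exact minimax constant.

\section{Random Number Generators.}

Let the null be the source of independent fair bits, and let $\alpha=0.05$. The table gives the limit in Theorem 2\,iii). The entries are computed from the formula and are not experimental.

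\begin{center}
\begin{tabular}{|c|ccccc|}
\hline
$n/2^m$ & 0.05 & 0.1 & 0.25 & 1 & 4\\
\hline
$\lim G_{n,m}$ & 0 & 0.45 & 0.68 & 0.83 & 0.89\\
\hline
\end{tabular}
\end{center}

Suppose that some test on $m$ bits, unknown to us, exposes a stationary generator with Type II error $b$. For large $m$, the profile code applied to $2^m$ bits exposes it with error at most $1.21\,b$. With $0.05\cdot2^m$ bits, every test has power at most $\alpha+o(1)$ against some such generator. For a general level, the limit is positive exactly when $c>\ln\frac1{1-\alpha}$. The overlapping-word tests of Marsaglia and Zaman \cite{MZ} work in this range of $n$. They count missing words, and that count is a function of the profile.

\section{Appendix.}

In the Lemma and in the proofs of Theorems 1--3, the letters $C$ and $c$ denote positive constants that may depend on $\pi$ and may change from line to line. We write $g(x)=B_m(\hat x_m)$ and $G=G_{n,m}$. The definition of $B_m$ gives
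\begin{equation}\label{lip}
|B_m(q)-B_m(q')|\le\|q-q'\|.
\end{equation}
The \emph{state} $z_t$ consists of the last $k$ letters at time $t$. Under $\pi$ the states form an irreducible, possibly periodic, chain on the words of length $k$ that have positive probability. Its transition matrix is $P$. The window ending at time $t$ is $W_t$.

\textbf{Lemma.} {\it Let $k<m\le n/2$.

a) For $u>0$, $\ \pi\{|g(x)-G|\ge u\}\le2\exp(-cnu^2/m^2)$.

b) Let $f:A^m\to[0,1]$ and $t\ge m-1$. The series
$$\sum_{i\ge1}\big(E_\pi[f(W_{t+i})\mid x_1\dots x_t]-\pi(f)\big)$$
is Abel summable, and its partial sums are at most $m+C$ in absolute value.}

\textit{Proof.} a) Reveal the first $k$ letters together and the others one at a time. Take two possible pasts of length $t$ that differ only in the last revealed portion. Continue each until it reaches a fixed state $z_*$, which takes $R$ and $R'$ steps respectively. From then on append the same random letters to both.

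The two resulting words of length $n$ share the windows that end before $t$ and the windows inside the shorter of the two common tails. Hence their window distributions are at distance at most $(m+k+\max(R,R'))/N$. The means of $R$ and $R'$ are bounded. By (\ref{lip}), the increments of the Doob martingale of $g$ are therefore at most $Cm/n$. Azuma's inequality gives a).

b) The first $m-1$ terms lie in $[-1,1]$. Let $\bar f(z)$ be the mean of $f$ on the $m$ letters that follow the state $z$. Let $\Pi$ be the matrix whose rows all equal the stationary law. For $i\ge m$ the $i$-th term is $((P^{i-m}-\Pi)\bar f)(z_t)$. Now
$$\sum_{j<r}(P^j-\Pi)=(I-P^r)(I-P+\Pi)^{-1}.$$
This sequence is bounded, and it converges in the sense of Ces\`aro, hence in the sense of Abel. $\square$

\medskip
\textit{Proof} of Claim 1. The $(j,j+1)$-profile carries the same information as the $j$-type. There are at most $a^j(n+1)^{a^{j+1}}$ such types. Consider the source that starts with $x_1\dots x_j$ and then uses the empirical transition probabilities of $x$. It gives probability $2^{-(n-j)h^*_j(x)}$ to every word with the $j$-type of $x$. So there are at most $2^{(n-j)h^*_j(x)}$ such words, and (\ref{red}) follows.

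Let $\tau\in M_\infty(A)$. By (\ref{red}) and the ergodic theorem, $\limsup|\varphi(x)|/n$ is almost surely at most the entropy rate of $\tau$. By the Kraft inequality, the event $|\varphi(x)|\le-\log\tau(x)-2\log n$ has probability at most $n^{-2}$. The Borel--Cantelli lemma and the Shannon--McMillan--Breiman theorem now give universality. $\square$

\medskip
\textit{Proof} of Theorem 1. i) We first count the $(k,m)$-profiles. Words of length $m$ have at most $a^k(m+1)^{a^{k+1}}\le(\log n)^C$ types. For each type, the distinct multiplicities that occur have sum at most $n$, so there are at most $\sqrt{2n}$ of them. Each is recorded, together with its entry, by two integers not exceeding $n$. Hence
\begin{equation}\label{len}
|\varphi(x)|\le\log|[x]|+\sqrt n\,(\log n)^C,
\end{equation}
where $[x]$ is the set of words with the same $(k,m)$-profile as $x$.

The probability $\pi$ is constant on $[x]$, because the profile contains the $k$-type. The function $g$ is constant on $[x]$ too. Indeed, in the definition of $B_m(\hat x_m)$ we may accept all words absent from $x$. The minimum then depends only on the multiset of pairs $(\pi(w),\hat x_m(w))$ over the words $w$ present in $x$, and the profile determines this multiset.

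Let $g(x)\le G-n^{-1/5}$. If $\pi(x)=0$, the test rejects. Otherwise part a) of the Lemma gives
$$\pi(x)\,|[x]|=\pi([x])\le2\exp(-cn^{3/5}/\log^4n).$$
Together with (\ref{len}) this yields
$$-\log\pi(x)-|\varphi(x)|\ge cn^{3/5}/\log^4n-\sqrt n\,(\log n)^C-1 .$$
For large $n$ the right side exceeds $\sqrt n$, and the test rejects. This margin also justifies Remarks 1 and 2.

Let $f$ attain the minimum in the definition of $\beta_m(\tau)$. Every accepted word satisfies $\hat x_m(f)\ge g(x)>G-n^{-1/5}$. Markov's inequality and (\ref{mean}) prove i).

ii) All terms $o(1)$ below are independent of $T$ and $b$. Let $d$ be the period of $P$, and let $n'$ be the least multiple of $d$ with $n'\ge n+\sqrt n$. Choose a closed path of $n'$ transitions with probability proportional to the product of its transition probabilities. Let $y\in A^{n'}$ be the cyclic word that it spells. The law of $y$ is invariant under rotations.

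Let $x$ be the prefix of $y$ of length $n$. Its law has density
$$\frac{P^{\,n'-n+k}(z_n,z_k)}{\pi(z_k)\,\mathrm{tr}\,P^{n'}}$$
with respect to $\pi_n$. Since $d$ divides $n'$, the trace tends to $d$, and the cyclic classes of $z_n$ and $z_k$ are compatible with the exponent. So the numerator is $d\,\pi(z_k)+o(1)$, and the density tends to $1$ uniformly.

By rotation invariance,
$$E\,[\Per(y)(T)]=E\,T(x)\ge1-\alpha-o(1).$$
By the Lemma, $g(x)\le G+n^{-1/5}$ with probability $1-o(1)$. Also $\|\Per(y)_m-\hat x_m\|\le(n'-N)/n'=o(1)$. Using (\ref{lip}), we can therefore fix a word $y$ with
$$\Per(y)(T)\ge1-\alpha-o(1),\qquad\beta_m(\Per(y))\le G+o(1).$$

Let $f$ attain $\beta_m(\Per(y))$. Put $s=\pi(0^m)/\alpha$, which tends to zero because $\pi$ is ergodic and $h>0$. Define $f'(0^m)=0$, and $f'=(1-s)f+s$ elsewhere. Then
$$\pi(f')\ge(1-s)(1-\alpha)+s-s\alpha=1-\alpha .$$
So the stationary source $\tau'=\theta\,\Per(y)+(1-\theta)\Per(0)$, $0<\theta\le1$, satisfies
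$$\beta_m(\tau')\le\tau'(f')<\theta(G+\delta_n),\qquad\tau'(T)>\theta(1-\alpha-\delta_n)$$
for suitable $\delta_n\to0$. Take $\theta=\min\{1,b/(G+\delta_n)\}$. Then both required inequalities hold strictly for $\tau'$.

It remains to make the source ergodic. Mix $\tau'_n$ with a small multiple of the uniform law on $A^n$. The result is positive and is the $n$-letter law of a stationary source. It is therefore the $n$-letter law of an ergodic source $\tau$ of memory $n-1$. By (\ref{lip}), both inequalities survive if the multiple is small enough. $\square$

\medskip
\textit{Proof} of Theorem 2. Define two sets of words of length $m$:
$$H=\{w:\pi(w)\ge1/(mn)\},\qquad H'=\{w:\pi(w)\ge m^2/n\}.$$
We claim that, for large $n$,
\begin{equation}\label{two}
\pi(H')-\alpha-Cm^{-1/2}\le G\le\max\{\pi(H)-\alpha+1/m,\ 0\}.
\end{equation}

For the upper bound, note that the windows of $x$ outside $H$ have total $\pi$-probability at most $1/m$. Reject them, and accept the other words outside $H$. Accept each word of $H$ with the same probability $p$, chosen so that $p\,\pi(H)$ equals the right side of (\ref{two}). This test has level $\alpha$. Hence $g(x)\le p\,\hat x_m(H)$, and we take the mean.

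For the lower bound, apply part b) of the Lemma to the indicator of a word $w$. For each $t$, the sum of the covariances of $1\{W_t=w\}$ with the later indicators is at most $(m+C)\pi(w)$. So $\mathrm{Var}\,\hat x_m(w)\le Cm\,\pi(w)/n$. For $w\in H'$ this gives
$$E|\hat x_m(w)-\pi(w)|\le Cm^{-1/2}\pi(w).$$
Every level $\alpha$ test $f$ satisfies
$$\hat x_m(f)\ge\hat x_m(f1_{H'})\ge\pi(H')-\alpha-\sum_{w\in H'}|\hat x_m(w)-\pi(w)| .$$
Minimizing over $f$ and taking the mean completes the proof of (\ref{two}).

Part i) follows from (\ref{two}), the Shannon--McMillan theorem and the bounds $0\le G\le1-\alpha$. In ii), both $\pi(H)$ and $\pi(H')$ tend to $\Phi(z)$, because $\log m=o(\sqrt m)$.

For iii), let $\hat Q$ be the quantile function of the number of occurrences in $x$ of a uniformly chosen word of length $m$. The best test accepts the least frequent words, so
$$g(x)=\frac{a^m}{N}\int_0^{1-\alpha}\hat Q(u)\,du .$$
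We use the theorem of Peres and Weiss; see \cite{ABM} for a proof. It states that, for almost every sequence and all $c>0$ and $j\ge0$, the proportion of words of length $m$ that occur exactly $j$ times among the first $\lfloor ca^m\rfloor$ windows tends to $e^{-c}c^j/j!$. Adding or removing $o(a^m)$ windows does not change these limits. So, almost surely, $\hat Q\to Q_c$ almost everywhere and boundedly on $[0,1-\alpha]$. Since $0\le g\le1$, the means converge as well. $\square$

\medskip
\textit{Proof} of Theorem 3. Let $H$ be the set in the definition of $F_{n,m}$, and put
$$S=\{u:\ |u|\le m-1,\ \pi(u)\ge(\log n)^{10}/n\}.$$
The set $S$ is closed under taking suffixes, and $|S|\le n/\log^8n$. It contains every proper prefix of a word of $H$. For large $n$ it contains every state.

Let $f$ attain $\beta_m(\tau)$ and put $f_1=f1_H$, so that $\pi(f_1)\ge F_{n,m}-\alpha$. For a past $x_1\dots x_t$ of positive probability, let $V_t$ be the Abel sum in part b) of the Lemma for $f_1$. For $t\ge m$ put
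$$D_t=\pi(f_1)-f_1(W_t)+V_{t-1}-V_t .$$
Then $E_\pi[D_t\mid x_1\dots x_{t-1}]=0$ and $|D_t|\le Lm$, for a constant $L\ge1$.

We claim that $D_t$ depends only on $x_t$ and on the context $u$ of position $t$. Suppose that a window ending at time $t$ or later overlaps $x_1\dots x_{t-1}$ in more than $|u|$ letters. Then the overlap is not in $S$, so the window is not in $H$ and $f_1$ vanishes on it. Every other such window is determined by $u$ and the letters from time $t$ on. The law of these letters is also determined by $u$, because $|u|\ge k$. This proves the claim.

Write $D_t=D(u,x_t)$, and put $D(u,j)=0$ for pairs that do not arise in this way. Let $\varepsilon=1/\log n$ and $\lambda=\varepsilon/(2L^2m^2)$. Define a tree source on $S$ by
$$\mu(j\mid u)=\pi(j\mid u)\,\big(1+\lambda D(u,j)\big)\quad\text{for }|u|\ge k,$$
and by the uniform law for shorter contexts. These are probability distributions, since $D$ has conditional mean zero and $|\lambda D|\le1/2$.

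Suppose that $\pi(x)>0$ and $\hat x_m(f_1)\le\pi(f_1)-\varepsilon$. Then $\sum_{t=m}^nD_t\ge\varepsilon N-Cm$. The inequality $\ln(1+v)\ge v-v^2$, valid for $|v|\le1/2$, gives
$$\ln\frac{\mu(x)}{\pi(x)}\ge\lambda\varepsilon N-\lambda^2L^2m^2N-Cm\ge\frac{cn}{\log^6n}.$$
The term $Cm$ includes the contribution of the first $m-1$ letters. The length $|\psi(x)|$ exceeds $-\log\mu(x)$ by at most $2C_1n/\log^7n$. So the test rejects $x$ when $n$ is large, with a threshold for $n$ that does not depend on $f$.

Every accepted word thus satisfies $\hat x_m(f)\ge\hat x_m(f_1)>F_{n,m}-\alpha-\varepsilon$. Markov's inequality and (\ref{mean}) give the bound. Finally, $F_{n,m}\to1$ in the setting of (\ref{first}). In the setting of Theorem 2\,ii) we have $F_{n,m}\to\Phi(z)$, because $\log\log n=o(\sqrt m)$. $\square$

\medskip
\textit{Proof} of Theorem 4. i) Choose positive $\varepsilon_n\to0$ such that the set $E_n=\{x:\|\hat x_m-\pi_m\|>\varepsilon_n\}$ has $\pi(E_n)\le\varepsilon_n$. The lengths
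$$|\psi(x)|=\Big\lceil-\log\Big(\tfrac12\,2^{-|\varphi(x)|}+\tfrac12\,\pi(x)1_{E_n}(x)/\varepsilon_n\Big)\Big\rceil$$
satisfy the Kraft inequality. They are at most $|\varphi(x)|+1$, so $\psi$ is universal by the argument of Claim 1. On $E_n$ the test statistic is at least $\log(1/\varepsilon_n)-2$, and the test rejects for large $n$. Outside $E_n$, every level $\alpha$ test $f$ has $\hat x_m(f)\ge1-\alpha-\varepsilon_n$. Apply Markov's inequality and (\ref{mean}).

The other two parts use the following construction. For each $i\ge0$ take a law on words of some length $l_i$, called blocks of kind $i$, and a weight $\theta_i>0$, with $\sum\theta_i=1$. The only block of kind $0$ is the letter $0$. Concatenate independent blocks, choosing kind $i$ with probability proportional to $\theta_i/l_i$. In the stationary version, the first letter lies in a block of kind $i$ with probability $\theta_i$, at a uniform position. The current block and the position in it form a stationary irreducible aperiodic countable Markov chain. Such a chain is absolutely regular \cite{Br}. The source is therefore weak Bernoulli, and in particular ergodic.

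ii) We combine Rissanen's redundancy argument \cite{Ri} with a null that occasionally imitates the alternative, in the spirit of \cite{Sh}. Let $\tau_p$ emit independent letters, $1$ with probability $p$ and $0$ otherwise. Let $\hat p(x)$ be the frequency of $1$ in $x$, and put
$$E_{n,p}=\{x\in A^n:\ 2^{-|\psi(x)|}>n^{-1/4}\tau_p(x)\}.$$
By Chebyshev's inequality,
$$\tau_p(E_{n,p})\le n^{-1/3}+n^{1/4}\sum_{x:\,|\hat p(x)-p|\le n^{-1/3}}2^{-|\psi(x)|}.$$
By the Kraft inequality, the integral of this bound over $p\in(0,1)$ is at most $3n^{-1/12}$. These numbers are summable over $n=2^i$. So there is $p\in(0,1)$ with $\tau_p(E_{2^i,p})\to0$.

Build $\pi$ with $\theta_0=1/2$ and $\theta_i=1/(2i(i+1))$ for $i\ge1$, where a block of kind $i$ consists of $2^{i+1}$ letters drawn from $\tau_p$. Then $\pi(1)=p/2$, so $\pi\ne\tau_p$. For words of length $n=2^i$ we have $\pi(x)\ge\theta_i\tau_p(x)/2$. Outside $E_{n,p}$ it follows that
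$$2^{-|\psi(x)|}\le2n^{-1/4}\pi(x)/\theta_i\le\pi(x)$$
for large $i$, and the test accepts. The only property of $\psi$ that we used is the Kraft inequality, which also holds for $K$.

iii) Since $h>0$, we have $\pi(0)<1$. Fix an integer $J$ with $J/(J+1)>\pi(0)$. Choose a large $n_1$ and then $n_{i+1}\ge2n_i$ such that the numbers $m_i=m(n_i)$ satisfy $b(m_1)\le1$, $m_i\le n_i$ and $b(m_{i+1})\le b(m_i)/(i+1)$.

By (\ref{mean}) applied to $\pi$, there is a word $y_i$ of length $2n_i$ such that the average of $T_{n_i}$ over its $n_i+1$ windows of length $n_i$ is at least $1-\alpha$. Build $\tau$ from the blocks
$$0^{2Jn_i}\,y_i\,0^{2Jn_i},\qquad\theta_i=b(m_i)/4\qquad(i\ge1),$$
and give the remaining weight to kind $0$. Samples that lie inside a copy of $y_i$ already give
$$\tau(T_{n_i})\ge\frac{(1-\alpha)\,\theta_i}{4J+2}.$$

Now let $m_i\le m<m_{i+1}$. Consider the test on $m$ letters that rejects two sets of words:
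\begin{itemize}
\item the words in which the frequency of $0$ is at least $J/(J+1)$;
\item the windows of the sequences $\dots00\,y_j\,00\dots$ with $j\le i$.
\end{itemize}
The $\pi$-probability of the first set tends to zero by the ergodic theorem. The second set has at most $4n_i+im\le4\cdot2^{hm/(1+\varepsilon)}+m^2$ elements, so its $\pi$-probability tends to zero by the Shannon--McMillan theorem. The test therefore has level $\alpha$ for large $m$.

Suppose that a window of $\tau$ meets two or more copies of the words $y_j$. For each of these copies it contains one of the two runs of zeros in the same block, so it belongs to the first set. Hence an accepted window meets exactly one copy, of a word $y_j$ with $j>i$. Since $m<m_j\le n_j$, the window begins in the block of that copy. Thus
$$\beta_m(\tau)\le\sum_{j>i}\theta_j\le b(m_{i+1}).$$
This is at most $b(m)$, and it is $o(\theta_i)$. $\square$

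\medskip
\textit{Proof} of Theorem 5. i) Let $\xi=\Per(x)$, and let $h_j$ be its conditional entropy of order $j$. The numbers $h_j$ do not increase. Passing from $x$ to the cyclic word adds $j$ windows of length $j+1$. Each added window increases the unnormalized empirical conditional entropy by an amount between $0$ and $\log(en)$. Hence
$$(n-j)h^*_j(x)\le nh_j\le(n-j)h^*_j(x)+j\log(en).$$
If the test accepts $x$, then (\ref{red}) with $j=m-1$ gives
$$n(h_k-h_{m-1})\le C_0a^m\log(n+1)+k\log(en)+\log(1/\alpha).$$

Let $\rho$ be the stationary source of memory $k$ with $\rho_{k+1}=\xi_{k+1}$. It is ergodic, because the cyclic word passes through all its states. By the chain rule for relative entropy,
$$D(\xi_m\|\rho_m)=\sum_{j=k}^{m-1}(h_k-h_j)\le m(h_k-h_{m-1}).$$
Pinsker's inequality and the bound $\|\xi_m-\hat x_m\|\le m/n$ now give $\|\hat x_m-\rho_m\|\le\delta$, if $C$ is large enough.

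Let $f$ attain $\beta^k_m(\tau)$. Then $\rho(f)\ge1-\alpha$, so every accepted word has $\hat x_m(f)\ge1-\alpha-\delta$. Markov's inequality and (\ref{mean}) prove i).

ii) Since $\beta^k_m(\tau)$ does not increase with $m$, we may take the least allowed $m$. For $w\in A^m$ put $p^*(w)=\sup_{\pi\in M_k(A)}\pi(w)$. This is at most the reciprocal of the number of words with the $k$-type of $w$. So $\sum_wp^*(w)\le R$, where $R=a^k(m+1)^{a^{k+1}}$.

Choose $y\in A^n$ uniformly. Let $f_y$ reject exactly those windows $w$ of $\Per(y)$ for which $p^*(w)\le\alpha/n$. There are at most $n$ of them, so $f_y$ has level $\alpha$ for all of $M_k(A)$. Each window is uniformly distributed, and at most $Rn/\alpha$ words have $p^*(w)>\alpha/n$. Hence
$$E\,[\Per(y)(f_y)]\le\frac{Rn}{\alpha a^m}\le\frac1{\log^2n}$$
for a suitable $C'$ and large $n$. So $\beta^k_m(\Per(y))\le1/\log n$ with probability at least $1-1/\log n$.

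Every rotation of $y$ is uniformly distributed, and the uniform source belongs to the null. Therefore $E\,[\Per(y)(T)]\ge1-\alpha$. It follows that some $y$ satisfies both required inequalities, and we take $\tau=\Per(y)$. $\square$

\end{document}
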